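# Beyond One Hidden Layer: Permutation Symmetry Survives Gaussian Symmetry Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding fixed Gaussian centers to the weights of a network gives its weight-decay objective a unique minimizer. We ask whether the centers also determine which neuron carries which feature in solutions that are only nearly optimal. For wide ReLU networks, the answer depends on depth alone. With one hidden layer, centers of any positive scale force all near-minimizers to agree neuron by neuron. With two or more hidden layers, no scale does. On every nontrivial task, there are two near-minimizers that learn the same features up to a permutation and are linearly connected after alignment, but whose unaligned loss barrier does not vanish with width. The proof shows that identifiability would force each neuron to respond continuously to its centers, which the ReLU kink rules out.

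## 1 Introduction

Independently trained networks often learn similar features in a different order. Their weights can then be interpolated at low loss, a property called linear mode connectivity (LMC), but only after their neurons are aligned (Entezari et al., 2022; Ainsworth et al., 2023). Symmetry breaking aims to make alignment unnecessary by giving every neuron its own fixed random weights (Lim et al., 2024; Ziyin et al., 2025).

Bürgin et al. (2026) explain these methods through *realization costs*. A neuron can implement a feature cheaply if the feature is close to its fixed center, so a norm-biased optimizer prefers one assignment of features to neurons. They show that when the centers dominate the trainable weights, it is expensive to permute either the outputs or the inputs of a layer. They also suggest that this identifiability is paid for with reduced feature learning.

Their estimates treat one layer at a time. In a deep network, the cost of a feature depends on the arrangement of the previous layer, which is itself being optimized. Many expensive reassignments could therefore offset one another. This leads to the following question:

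> Once all layers may rearrange together, do fixed centers still determine the assignment of features to neurons in every nearly optimal network?

**Our Contributions.** We answer this for wide ReLU networks with Gaussian centers, at every center scale and every weight decay. The answer is yes for one hidden layer, with no tradeoff against feature learning (Thm. 4.1). Our main result is that the answer is no at every greater depth (Thm. 4.2). Even in the center-dominated regime, some joint permutation moves the features by a constant amount at vanishing realization cost (Cor. 4.3). Unaligned LMC obeys the same dichotomy (Cor. 5.2).

## 2 Related Work

**Symmetry Breaking and LMC.** Our objective is the basic form of *syre*, which almost surely removes countably many exact reflection symmetries at any positive center scale (Ziyin et al., 2025). The closest work is Bürgin et al. (2026). They find approximate symmetries caused by weak centers or by nearby pairs of projected centers, and give upper bounds on barriers. The symmetries found here are collective, occur at every center scale and input dimension, and give a lower bound on the barrier. Ferbach et al. (2024) prove aligned LMC for wide networks without symmetry breaking.

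**Near-Optima of Random Problems.** Our notion of identifiability is a form of the asymptotic essential uniqueness of Aldous (2001). Its failure is known for Gaussian fields under superconcentration (Chatterjee, 2014) and for mixed even $p$-spin models through the Parisi formula (Chen et al., 2018). See Chatterjee and Ray (2024) for an overview. We know of no way to apply these methods to a deep network. Existing connections between networks and spin glasses use decoupling assumptions (Choromanska et al., 2015) or replica calculations with extensively many random examples (Annesi et al., 2025). Here the dataset is fixed and deterministic.

**Replica Symmetry Breaking.** The mechanism behind our proof comes from physics. Bouten (1994) observed for perceptrons that a gap in the distribution of local fields violates the stability condition of de Almeida and Thouless (1978). We derive such a condition rigorously from identifiability, using a version of the cavity method (Mézard et al., 1987), and show that deep ReLU networks always violate it.

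## 3 Preliminaries

### 3.1 Networks with Fixed Centers

Fix inputs $X\in\mathbb R^{d\times n}$. A network with $L$ hidden layers of width $m$, activation $\eta=\mathrm{ReLU}$ and $p$ outputs computes

$$H^0=X,\qquad Z^\ell=\Theta^\ell H^{\ell-1},\qquad H^\ell=\eta(Z^\ell),\qquad f=Z^{L+1}\in\mathbb R^{p\times n}.$$

Its effective weights are $\Theta^\ell=F^\ell+W^\ell$. The matrices $W^\ell$ are trainable. The centers are $F^\ell=\sigma G^\ell/\sqrt m$, where $G=(G^\ell)_\ell$ has i.i.d. standard Gaussian entries. This is the model of Bürgin et al. with $\mathbf D=\mathbf 1\mathbf 1^\top$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, also on tuples such as $W$ and $Z=(Z^1,\dots,Z^{L+1})$. The objective is

$$J(W)=\mathcal L(f)+\tfrac\lambda2\|W\|^2,$$

and $W$ is an *$\varepsilon$-minimizer* if $J(W)\le\min J+\varepsilon$. At near-minimizers, $\|W\|$ and $\|Z\|$ stay bounded as $m\to\infty$, so a constant distance is macroscopic.

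A tuple $\pi$ of permutations of the hidden layers acts on $\Theta$ and $Z$ as usual. The squared realization cost of features $(H^1,\dots,H^L,f)$ is the least $\|W\|^2$ that produces them. Its change under $\pi$ is denoted $\Delta_\pi$. This is the sum over layers of the sensitivities $\Delta_{\pi_\ell,\pi_{\ell-1}}$ of Bürgin et al.

### 3.2 Setup and Assumptions

We fix $X,\mathcal L,L$ and arbitrary $\sigma,\lambda>0$, and let $m\to\infty$. Constants may depend on these fixed quantities. "With high probability" (w.h.p.) means with probability tending to one over $G$.

**Assumption 3.1 (Loss and task).** The loss $\mathcal L\ge0$ is convex with Lipschitz gradient, and $\nabla\mathcal L(0)\ne0$. The inputs are nonzero and pairwise non-parallel.

This covers the squared and cross-entropy losses. If $\nabla\mathcal L(0)=0$, there is nothing to learn and all near-minimizers tend to zero. Distinct inputs become non-parallel when a constant coordinate is appended.

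## 4 Neuron Identifiability

### 4.1 One Hidden Layer

We begin with the case in which the centers work as intended.

**Theorem 4.1 (Identifiability at every scale).** *Let $L=1$ and $\varepsilon_m\to0$. There are weights $\bar W$, in which each neuron is a fixed function of its own centers, such that*

$$\|W-\bar W\|^2+\|f(W)-f(\bar W)\|=O_P\big(\sqrt{\varepsilon_m+1/m}\big)$$

*uniformly over the convex hull of all $\varepsilon_m$-minimizers.*

The proof, in §B.2, is a Lagrangian decoupling in the spirit of Aubin and Ekeland (1976). The centers need not dominate. Indeed, they change $\sqrt{\min J}$ by at most $\sqrt{\lambda/2}\,\|F\|$, and $\|F\|^2\to\sigma^2(d+p)$. Small centers thus give identifiability at an objective value arbitrarily close to that of the fully symmetric network.

### 4.2 Two or More Hidden Layers

A second hidden layer reverses the conclusion.

**Theorem 4.2 (Non-identifiability at every scale).** *Let $L\ge2$. There is $c>0$ such that for every $\varepsilon>0$, w.h.p. there are $\varepsilon$-minimizers $W^A,W^B$ and permutations $\pi$ with*

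$$\|Z^B-\pi Z^A\|\le\varepsilon,\qquad \|Z^B-Z^A\|\ge c,\qquad\|W^B-W^A\|\ge c.$$

*If only the two lower bounds are required, $\varepsilon$ may be any sequence with $\varepsilon_m\sqrt m\to\infty$.*

The proof is in §B.3. The constant $c$ depends on neither $\varepsilon$ nor $m$. The two networks share their centers, and their predictions and feature sets agree to within $\varepsilon$. They differ in where the features are placed. For large centers, the feature sets can be made identical.

**Corollary 4.3 (Almost free permutations under center dominance).** *Let $L\ge2$. There is $\sigma_0=\sigma_0(X,\mathcal L,L,\lambda)$ such that for $\sigma\ge\sigma_0$, the first statement of Thm. 4.2 holds with $Z^B=\pi Z^A$ and $|\Delta_\pi|\le2\varepsilon/\lambda$.*

See §B.3 for the proof.

### 4.3 The Source of the Instability

To obtain solutions with the same features, we use a weak permutation-invariant penalty. For a deterministic tuple $Z^\circ$ and $\kappa\in[0,1]$, put

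$$J^\circ(W)=J(W)+\kappa\min_\pi\|Z-\pi Z^\circ\|^2.$$

**Proposition 4.4 (No essential uniqueness).** *Let $L\ge2$. Take any sequence of widths $m\to\infty$ with $\kappa_m\to0$, bounded $\|Z^\circ_m\|$ and $\varepsilon_m\sqrt m\to\infty$. Then the diameter of the set of $\varepsilon_m$-minimizers of $J^\circ$ does not tend to zero in probability.*

The proof occupies §C, and the intuition is as follows. A neuron in the last hidden layer solves a small nonconvex problem, whose solution jumps as its input crosses a threshold. Changing the previous layer by $\delta$ makes a fraction of order $\delta$ of these neurons jump, which is a change of norm $\sqrt\delta$. The previous layer responds in turn, so small discrepancies grow. With one hidden layer the same jumps occur, but the preceding layer is the data and cannot respond.

## 5 Linear Mode Connectivity

Let $f_\alpha$ be the output for the weights $(1-\alpha)\Theta^A+\alpha\Theta^B$. The loss barrier is

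$$\mathcal B(\Theta^A,\Theta^B)=\max_{\alpha\in[0,1]}\big[\mathcal L(f_\alpha)-(1-\alpha)\mathcal L(f_0)-\alpha\mathcal L(f_1)\big].$$

For near-minimizers, identifiability is necessary for unaligned LMC as well as sufficient.

**Proposition 5.1 (Two-sided barrier bound).** *(a) Any two $\varepsilon$-minimizers satisfy $\mathcal B\ge\frac\lambda8\|W^A-W^B\|^2-\varepsilon$. (b) If all matrices in $\Theta^A,\Theta^B$ have operator norm at most $K$, then $\mathcal B\le C_K\|Z^A-Z^B\|$.*

The proof is in §B.1. Combining it with Thms. 4.1 and 4.2 gives the dichotomy.

**Corollary 5.2 (Depth decides unaligned LMC).** *If $L=1$ and $\varepsilon_m\to0$, the largest barrier between $\varepsilon_m$-minimizers is $O_P(\sqrt{\varepsilon_m+1/m})$. If $L\ge2$, there is $c>0$ such that for every $\varepsilon>0$, w.h.p. two $\varepsilon$-minimizers satisfy*

$$\min_\pi\mathcal B(\pi\Theta^A,\Theta^B)\le\varepsilon\qquad\text{and}\qquad\mathcal B(\Theta^A,\Theta^B)\ge c.$$

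## 6 Conclusion

With Gaussian centers, near-optimality determines the neurons of a wide ReLU network if and only if the network has one hidden layer. In deeper networks, approximate permutation symmetries reappear through the interaction of adjacent layers.

These results concern the landscape. They do not say that a given optimizer reaches both solutions. The constant $c$ comes from a compactness argument and may be small, which is compatible with the low barriers observed for large centers. Estimating $c$ and treating the masked architectures of Lim et al. remain open.

# Appendices

## A Notation and Standard Facts

Rescaling $W$ by $\sigma$ and replacing the loss by $\mathcal L(\sigma^{L+1}f)/(\lambda\sigma^2)$ reduces to $\sigma=\lambda=1$. We use this normalization except in the proofs of Prop. 5.1 and Cor. 4.3. Matrix error terms are measured in Frobenius norm, and $x^{\otimes2}=xx^\top$.

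**(F1)** The variable $\max_\ell\|F^\ell\|_{\rm op}$ has bounded moments of all orders. The event $\mathcal E$ that it is at most $3$ holds w.h.p. For bounded operator norms, $Z$ is Lipschitz in $\Theta$ with respect to the operator norm, uniformly in $m$. Hence for $G,G'\in\mathcal E$,
$$|J^\circ_G-J^\circ_{G'}|\le C\|G-G'\|/\sqrt m$$
on a ball containing all $1$-minimizers of both objectives.

**(F2)** Gaussian concentration gives $\mathbb P(G\in\mathcal A)\,\mathbb P(\operatorname{dist}(G,\mathcal A)\ge x)\le e^{-x^2/4}$. For locally Lipschitz $h$, the Poincaré inequalities give $\operatorname{Var}h\le\mathbb E\|\nabla h\|^2$ and $\mathbb E|h-\mathbb Eh|\le\frac\pi2\mathbb E\|\nabla h\|$ (Ledoux, 2001; Pisier, 1986).

**(F3)** If the $m$ row norms of $A$ are exchangeable, then $\mathbb E[m\|A^\top e_1\|^2\mid\|A\|]=\|A\|^2$. So if $A$ is $O_P(1)$ or $o_P(1)$, then so is $\sqrt m\,A^\top e_1$.

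**(F4)** Let $G^t=tG+\sqrt{1-t^2}\,\tilde G$ for an independent copy $\tilde G$. If $A_{[j]}$ is the degree-$j$ Hermite component of $A$, then $\mathbb E[A(G)^\top A(G^t)]=\sum_jt^j\,\mathbb E[A_{[j]}^\top A_{[j]}]$.

**(F5)** At $W=0$, the law of large numbers gives $f\to0$ and $(H^\ell)^\top H^\ell\to K^\ell$ in probability. Here $K^0=X^\top X$ and $K^\ell=\mathbb E\,\eta(z)^{\otimes2}$ with $z\sim\mathcal N(0,K^{\ell-1})$. Moreover, $K^\ell\succ0$ for $\ell\ge1$. This follows by induction, since for non-parallel $x_\mu$ the functions $w\mapsto\eta(w\cdot x_\mu)$ have distinct kinks and are linearly independent.

## B Proofs from §4.1, §4.2 and §5

### B.1 Proof of Prop. 5.1

(a) At the midpoint, $J$ is at least its average endpoint value minus $\varepsilon$. The weight decay term equals its average endpoint value minus $\frac\lambda8\|W^A-W^B\|^2$. Subtracting gives the claim.

(b) Along the segment,

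$$Z_\alpha^\ell-Z_0^\ell=(1-\alpha)\Theta^{A,\ell}(H_\alpha^{\ell-1}-H_0^{\ell-1})+\alpha\Theta^{B,\ell}(H_\alpha^{\ell-1}-H_1^{\ell-1})+\alpha(Z_1^\ell-Z_0^\ell).$$

Induction on $\ell$ gives $\|f_\alpha-f_0\|\le C_K\|Z^A-Z^B\|$, and $\mathcal L$ is locally Lipschitz. ∎

### B.2 Proof of Thm. 4.1

Let $\theta_i=(v_i,a_i)\in\mathbb R^{d+p}$ be $\sqrt m$ times the effective incoming and outgoing weights of neuron $i$, and let $g_i$ be the corresponding entries of $G$. With $\phi(\theta)=a\,\eta(X^\top v)^\top$, we have $f=\frac1m\sum_i\phi(\theta_i)$ and $\|W\|^2=\frac1m\sum_i\|\theta_i-g_i\|^2$.

**Step ①: Decoupling.** For $r\in\mathbb R^{p\times n}$, let $q_r(\theta)=\frac12\|\theta\|^2-\langle r,\phi(\theta)\rangle$. Let $\varphi_r$ be its convex conjugate, and put $\Phi(r)=\mathbb E\varphi_r(g)$. The function $\Phi$ is nonnegative, convex and lower semicontinuous.

If $q_r(\theta)\le0$ for some $\theta\ne0$, homogeneity makes $\varphi_r$ infinite on a half-space, so $\Phi(r)=\infty$. The remaining $r$ form an open set containing $0$, and each satisfies $q_r\ge c_r\|\theta\|^2$. For such $r$, the maximizer $T_r(g)=\nabla\varphi_r(g)$ is unique for a.e. $g$ and has norm at most $C\|g\|$. Danskin's theorem and dominated convergence give $\nabla\Phi(r)=\mathbb E\phi(T_r(g))$.

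The conjugate $\mathcal L^*$ is coercive and finite at $0$, so $\Phi(r)+\mathcal L^*(-r)$ has a minimizer $r$. Fix it and drop the subscript. Optimality gives $\nabla\mathcal L(f_\star)=-r$, where $f_\star=\mathbb E\phi(T(g))$. With $\operatorname{gap}(\theta,g)=q(\theta)+\varphi(g)-g\cdot\theta\ge0$, we obtain

$$J(W)=\text{const}(G)+\big[\mathcal L(f)-\mathcal L(f_\star)+\langle r,f-f_\star\rangle\big]+\frac1m\sum_i\operatorname{gap}(\theta_i,g_i).$$

The bracket is nonnegative. Define $\bar W$ by $\theta_i=T(g_i)$. Its gaps vanish and its bracket is $O_P(1/m)$. Every $\varepsilon_m$-minimizer therefore has average gap $O_P(x^2)$, where $x=\sqrt{\varepsilon_m+1/m}$.

**Step ②: From gaps to distances.** For every $w$, we have $w\cdot\theta\le\operatorname{gap}+\varphi(g+w)-\varphi(g)$. Taking $w=\pm x\|g\|e_k$ and using convexity gives

$$x\|g\|\,\|\theta-T(g)\|_\infty\le\operatorname{gap}+B(g),\qquad B(g)=\sum_{k,\pm}\big[\varphi(g\pm x\|g\|e_k)-\varphi(g)\big].$$

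We claim that $\mathbb EB=O(x^2)$. By homogeneity, it suffices to integrate over $1\le\|g\|\le2$. There $B$ is at most the sum of the nonnegative second differences of $\varphi$ with fixed step $2x$. Their Gaussian integral is $O(x^2)$, as one sees by moving the differences onto the density.

The bound $q\ge c\|\theta\|^2$ gives $\|\theta\|\le C(\|g\|+\sqrt{\operatorname{gap}})$. Hence

$$\|\theta-T(g)\|^2+\|T(g)\|\,\|\theta-T(g)\|\le C(\operatorname{gap}+B(g))/x.$$

The right side averages to $O_P(x)$ over the neurons. The left side is convex in $\theta$ and bounds $\|\phi(\theta)-\phi(T(g))\|$ up to a constant. ∎

### B.3 Proofs of Thm. 4.2 and Cor. 4.3

We assume Prop. 4.4. Let $R$ bound $\|Z\|$ at minimizers of $J$ on $\mathcal E$. Let $D(\varepsilon)$ be the diameter of the set of $\varepsilon$-minimizers of $J^\circ$.

**Step ①: A uniform diameter.** There is an integer $j$ such that

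$$\mathbb P\big(D(j/\sqrt m)\ge1/j\big)\ge1/j\qquad\text{whenever } m\ge j,\ \kappa\le1/j,\ \|Z^\circ\|\le R.$$

Otherwise, counterexamples for $j=1,2,\dots$ would contradict Prop. 4.4. By (F1) and (F2), it follows that $D(\varepsilon_m)\ge1/j$ w.h.p. whenever $\varepsilon_m\sqrt m\to\infty$, uniformly in such $\kappa$ and $Z^\circ$. Taking $\kappa=0$ and applying both parts of Prop. 5.1 proves the last sentence of the theorem, for which we may assume $\varepsilon_m\to0$.

**Step ②: Fixing the feature set.** Fix a small $\delta>0$. For a minimizer of $J$, round the hidden preactivations toward zero to multiples of $\delta/\sqrt m$, and the outputs to multiples of $\delta$. The total error is at most $C\delta$.

On $\mathcal E$, a rounded layer is described, up to permutation, by a multiset of nonzero vectors in $\mathbb Z^n$ with total squared norm at most $R^2m/\delta^2$. For every $a>0$, the number of these multisets is at most

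$$e^{aR^2m/\delta^2}\prod_{z\in\mathbb Z^n\setminus\{0\}}\big(1-e^{-a\|z\|^2}\big)^{-1}.$$

The product is finite, so there are $e^{o(m)}$ rounded orbits. One of them, represented by $Z^\circ$, occurs on $\mathcal E$ with probability $e^{-o(m)}$. By (F2), $G$ is w.h.p. within $o(\sqrt m)$ of this event. Taking $\kappa=1/j$, (F1) then gives $\min J^\circ\le\min J+C\delta^2$.

Consequently, every $\delta^2$-minimizer of $J^\circ$ is a $C\delta^2$-minimizer of $J$, with preactivations within $C\sqrt j\,\delta$ of the orbit of $Z^\circ$. Step ① supplies two of them with $\|W^A-W^B\|\ge1/j$. Prop. 5.1 bounds $\|Z^A-Z^B\|$ from below, independently of small $\delta$. This proves Thm. 4.2.

**Step ③: Exact permutations.** W.h.p., every $1$-minimizer has $\|W\|^2\le2(\mathcal L(0)+2)/\lambda$. The matrices $\sigma^{-\ell}H^\ell$ are the features of the network with weights $G/\sqrt m+W/\sigma$. For large $\sigma$, (F1) and (F5) therefore bound their smallest singular values away from zero for $\ell\ge1$.

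Apply Thm. 4.2 with a small tolerance $\varepsilon'$. Write $\hat Z=\pi Z^A$, with features $\hat H$, and add

$$(\hat Z^\ell-\Theta^{B,\ell}\hat H^{\ell-1})(\hat H^{\ell-1})^\dagger$$

to each $W^{B,\ell}$. This changes $W^B$ by $O(\varepsilon')$ and makes its preactivations exactly $\hat Z$. For $\ell=1$ we use that the rows of the first factor lie in the row space of $X$. Both networks are now $\varepsilon$-minimizers with the same loss. Their squared realization costs thus differ by at most $2\varepsilon/\lambda$. ∎

## C Proofs from §4.3 (No Essential Uniqueness)

Suppose, for a contradiction, that the diameter in Prop. 4.4 tends to zero in probability. We may assume $\varepsilon_m\to0$, and we pass to subsequences freely.

Put $\Psi(G)=-m\min J^\circ$. Optimizing over $\Theta$ shows that $\Psi+\frac12\|G\|^2$ is a finite maximum of affine functions of $G$. It is thus convex and a.e. differentiable. It follows that the minimizer $W=W(G)$ is a.s. unique, and

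$$\nabla\Psi=\sqrt m\,W.\tag{1}$$

Uniqueness makes $W$ equivariant under neuron permutations, so (F3) applies. Since $\|W\|^2\le2J^\circ(0)$, both $\|W\|$ and $\|Z\|$ have bounded moments of all orders.

The penalty is negligible for single-neuron changes. If the first row of one hidden $Z^\ell$ changes by $O_P(m^{-1/2})$ and $f$ changes by $O_P(1/m)$, the penalty increases by at most $o_P(1/m)$. To see this, keep a uniformly chosen optimal $\pi$, apply (F3) to $Z-\pi Z^\circ$, and use $\kappa_m\to0$.

### C.1 Stability and Low-Rank Structure

Choose $m^{-1/2}\ll\tau\ll\varepsilon_m$ and put $N=\lceil1/\tau\rceil=o(\sqrt m)$. Call an $L^2$-bounded matrix function of $G$ *low-degree* if its Hermite components of degree above $N$ have total $L^2$ norm tending to zero.

**Lemma C.1 (Stability).** *Let $A$ be $H^{\ell-1}$ or $W^\ell H^{\ell-1}$. Then $A$ is low-degree. For any $t_m\in[0,1]$, both $A(G)^\top A(G^{t_m})$ and $f$ differ from their means by $o_P(1)$.*

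*Proof.* Let $\Pi^\ell$ project onto the column space of $H^\ell$, which has dimension at most $n$. Let $t=1-\tau$, and define

$$\hat W^\ell=W^\ell+\big(\tau F^\ell-\sqrt{1-t^2}\,\tilde F^\ell\big)\Pi^{\ell-1}.$$

With centers from $G^t$, these weights produce the same $Z$ as $W$ does with centers from $G$. Since $\tilde F$ is centered and independent of $G$, both $\mathbb E\|\hat W-W\|^2$ and $\mathbb E[\|\hat W\|^2-\|W\|^2]$ are $O(\tau)$.

The optimal values for $G$ and $G^t$ have the same mean, so the expected suboptimality of $\hat W$ for $G^t$ is $O(\tau)$. By Markov's inequality, $\hat W$ is w.h.p. an $\varepsilon_m$-minimizer, whence $\hat W-W(G^t)=o_P(1)$. Thus $A(G)-A(G^t)\to0$ in $L^2$. By (F4), $A$ is low-degree.

For concentration, consider the high-probability set of pairs $(G,\tilde G)$ for which $G$ and $G^{t_m}$ both lie in $\mathcal E$ and have diameter $o(1)$. Take two such pairs at distance at most $c\varepsilon_m\sqrt m$, with $c$ small. By (F1), the minimizers for one pair are $\varepsilon_m$-minimizers for the other. The quantities in the statement therefore differ by $o(1)$ between the two pairs. Apply (F2) to the subsets where a given entry is at most, or at least, its median. This gives concentration around the median, and bounded moments allow us to replace it by the mean. ∎

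We may now assume that $-\nabla\mathcal L(f)$ converges in probability to a deterministic $r$. For $1\le\ell\le L$, we may also assume $(H^{\ell-1})^\top H^{\ell-1}\to\Xi_\ell^\top\Xi_\ell$, where $\Xi_\ell\in\mathbb R^{k_\ell\times n}$ is deterministic with full row rank. Put $U^\ell=H^{\ell-1}\Xi_\ell^\dagger$. Then

$$(U^\ell)^\top U^\ell\to I,\qquad H^{\ell-1}=U^\ell\Xi_\ell+o_P(1).$$

Projecting the rows of $W^\ell$ onto the column space of $U^\ell$ changes $Z$ by $o_P(1)$. By optimality, the discarded part of $W^\ell$ is $o_P(1)$.

After rotating $\Xi_\ell$, the Gram matrix of $W^\ell U^\ell$ converges to $\Sigma_\ell^2\oplus0$, where $\Sigma_\ell$ is a deterministic positive diagonal $q_\ell\times q_\ell$ matrix. Let $U^\ell_+$ be the first $q_\ell$ columns of $U^\ell$, and put $V^\ell=W^\ell U_+^\ell\Sigma_\ell^{-1}$. Then

$$(V^\ell)^\top V^\ell\to I,\qquad W^\ell=V^\ell\Sigma_\ell(U_+^\ell)^\top+o_P(1).\tag{2}$$

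We set $V^{L+1}=I_p$ and allow $k_\ell$ or $q_\ell$ to be zero. All $U^\ell$ and $V^\ell$ are low-degree.

### C.2 The Response of One Neuron

Fix a hidden layer $\ell$. Let $\mathbb E_i$ integrate over the block of $G$ attached to its $i$-th neuron, namely row $i$ of $G^\ell$ and column $i$ of $G^{\ell+1}$. A Hermite monomial of degree at most $N$ involves at most $N$ blocks. So for polynomials $A$ of that degree,

$$\textstyle\sum_i\mathbb E\|A-\mathbb E_iA\|^2\le N\,\mathbb E\|A\|^2.\tag{3}$$

In particular, $A-\mathbb E_1A\to0$ in $L^2$ for every equivariant low-degree $A$.

Write $g=(g^{\rm in},g^{\rm out})$ for the block of neuron $1$, and $\omega$ for the rest of $G$. Let $Q^{\rm in}$ and $Q^{\rm out}$ be the polar factors of $\mathbb E_1U^\ell$ and $\mathbb E_1V^{\ell+1}$. They depend only on $\omega$, have orthonormal columns, and approximate $U^\ell$ and $V^{\ell+1}$ in $L^2$. With $Q=Q^{\rm in}\oplus Q^{\rm out}$, the *cavity field*

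$$\xi=(u,b)=Q^\top g$$

is a standard Gaussian vector of fixed dimension, independent of $\omega$.

**Lemma C.2 (Cavity potential).** *There are $\omega$-measurable functions $\psi_m$ such that, for each fixed $x$,*

$$\Psi(g+Qx,\omega)-\Psi(g,\omega)=\psi_m(\xi+x)-\psi_m(\xi)+o_P(1),\qquad Q^\top\nabla_g\Psi=\nabla\psi_m(\xi)+o_P(1).$$

*Along a subsequence, $(\psi_m,\xi,Q^\top\nabla_g\Psi)$ converges in law to $(\psi^\ell,\xi,\nabla\psi^\ell(\xi))$, with functions carrying the locally uniform topology. The random function $\psi^\ell$ is independent of $\xi$, the function $\psi^\ell+\frac12\|\cdot\|^2$ is convex, and $\nabla\psi^\ell(\xi)\in L^2$.*

*Proof.* By (1), (2) and (F3), $\nabla_g\Psi$ is bounded in $L^2$ and $(I-QQ^\top)\nabla_g\Psi=o_P(1)$. The latter thus tends to zero in $L^1$.

Put $\psi_m(\xi)=\mathbb E[\Psi\mid\xi,\omega]-\mathbb E[\Psi\mid\omega]$. The $L^1$ Poincaré inequality in the directions orthogonal to $Q$ gives $\Psi-\mathbb E[\Psi\mid\omega]-\psi_m(\xi)\to0$ in $L^1$. Shifting $g$ by $Qx$ changes its law by an $L^2$-bounded density, so the first identity follows.

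Each $\psi_m+\frac12\|\cdot\|^2$ is convex, and $\mathbb E\psi_m(\xi)^2$ is bounded by (F2). Convex functions bounded in Gaussian $L^2$ form a precompact family, so the laws of $\psi_m$ are tight.

Let $\zeta$ be a joint subsequential limit of either $Q^\top\nabla_g\Psi$ or $\nabla\psi_m(\xi)$. Semiconvexity and the first identity give, a.s.,

$$\psi^\ell(\xi+x)-\psi^\ell(\xi)\ge\zeta\cdot x-\tfrac12\|x\|^2\quad\text{for all rational }x.$$

By independence, $\psi^\ell$ is a.s. differentiable at $\xi$. Hence $\zeta=\nabla\psi^\ell(\xi)$ in both cases. Square integrability follows from Fatou's lemma. ∎

Define the projected center and the projected trainable part of neuron $1$ by

$$s=(U^\ell)^\top g^{\rm in},\qquad\beta=\sqrt m\,(W^\ell U^\ell)^\top e_1.$$

Both are tight by (F3), and

$$\beta=\nabla_u\psi_m(\xi)+o_P(1),\qquad\sqrt m\,(Z^\ell)^\top e_1=\Xi_\ell^\top(s+\beta)+o_P(1).\tag{4}$$

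The vector $s$ need not be close to $u$, because $U^\ell$ depends on $g$. The difference is an Onsager reaction term. Its identification through low-degree polynomials is related to the ideas of Montanari and Wein (2022).

**Lemma C.3 (Linear reaction).** *In every hidden layer, $s=u+M\beta+o_P(1)$ for a tight $\omega$-measurable matrix $M$.*

*Proof.* For $\ell=1$, the matrix $U^1$ is deterministic and we take $M=0$. Let $\ell\ge2$, and assume the claim for layer $\ell-1$. Drop the index $\ell$, and let $\mathbb E_j'$ denote the block expectations of layer $\ell-1$.

**Step ①: Splitting $F$.** For an $\mathbb R^m$-valued function $A$ of $G$, define

$$(\mathsf CA)_i=m^{-1/2}\sum_jG_{ij}\,\mathbb E_iA_j,\qquad(\mathsf RA)_i=m^{-1/2}\sum_j\mathbb E'_j[G_{ij}A_j].$$

Both operators are $L^2$ contractions. For $\mathsf C$ this follows from independence, and for $\mathsf R$ from the Bessel and Cauchy–Schwarz inequalities. Also, $\mathsf R$ does not raise degrees.

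Multiplication by $G_{ij}$ equals $\partial_{ij}^*+\partial_{ij}$, where $*$ denotes the Gaussian adjoint. Therefore

$$\sqrt m\,(FA-\mathsf CA-\mathsf RA)_i=\sum_j\partial_{ij}^*(1-\mathbb E_i)A_j+\sum_j(1-\mathbb E_j')\partial_{ij}A_j.$$

Suppose $A$ has degree at most $N$. The gradient has squared operator norm at most $N+1$ on polynomials of degree at most $N+1$. By duality, the first sum has squared $L^2$ norm at most $(N+1)\mathbb E\|A-\mathbb E_iA\|^2$. Each Hermite monomial appears in at most $N$ terms of the second sum, whose squared norm is thus at most $N\sum_j\mathbb E(\partial_{ij}A_j)^2$. Summing over $i$ and using (3),

$$\mathbb E\|FA-\mathsf CA-\mathsf RA\|^2\le4(N+1)^2m^{-1}\,\mathbb E\|A\|^2.$$

Since $N=o(\sqrt m)$, truncating the columns of $U$ gives $FU=\mathsf CU+\mathsf RU+o_P(1)$.

**Step ②: The range of $\mathsf RU$.** In this step, $g,Q,\xi,\omega$ refer to layer $\ell-1$. With $h_j=\sqrt m\,U^\top e_j$, we have

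$$\mathsf RU=\frac1m\sum_j\mathbb E_j'[g_j^{\rm out}h_j^\top].$$

By (4) and the induction hypothesis, $h_1$ is within $o_P(1)$ of a function of $(\xi,\omega)$. It is also bounded in $L^2$. Truncating at a slowly growing level gives a function $\tilde h(\xi,\omega)$ with $h_1-\tilde h\to0$ in $L^{3/2}$.

Given $\omega$, the part of $g^{\rm out}$ orthogonal to $Q^{\rm out}$ is centered and independent of $\xi$. Moreover, for scalar $y$, Hölder's inequality gives the dimension-free bound $\|\mathbb E_1'[g^{\rm out}y]\|\le C(\mathbb E'_1|y|^{3/2})^{2/3}$. Hence

$$\big(I-Q^{\rm out}(Q^{\rm out})^\top\big)\,\mathbb E_1'[g^{\rm out}h_1^\top]\to0\quad\text{in }L^1.$$

The conditional expectation is bounded in $L^2$, so we may replace $Q^{\rm out}$ by $V$. The resulting statement holds equally for every $j$. Averaging gives $\mathsf RU=VV^\top\mathsf RU+o_P(1)$.

**Step ③: The first row.** Return to layer $\ell$. Applying (F3) to the two preceding steps gives

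$$s=(\mathbb E_1U)^\top g^{\rm in}+(V^\top\mathsf RU)^\top\sqrt m\,V^\top e_1+o_P(1).$$

The first term is $u+o_P(1)$, because $\mathbb E_1U-Q^{\rm in}$ is small and independent of $g$. The vector $\sqrt m\,V^\top e_1$ is $\Sigma^{-1}$ times the first $q$ coordinates of $\beta$. Finally, $V$ and $\mathsf RU$ are equivariant and low-degree. By (3), we may replace $V^\top\mathsf RU$ by the $\omega$-measurable matrix $(\mathbb E_1V)^\top\mathbb E_1\mathsf RU$. ∎

### C.3 Feedback Between the Last Two Hidden Layers

From now on, $U,U_+,V,\Sigma,\Xi,k,q$ carry the index $L$. Write $\varphi=\psi^{L-1}$ and $\psi=\psi^L$. We first show that layer $L-1$ responds to every direction of its outgoing field $b\in\mathbb R^q$.

**Lemma C.4 (Positive response).** *If $q\ge1$, then $\chi=\mathbb E[\nabla_b\varphi(u,b)\,b^\top]$ is symmetric and positive definite.*

*Proof.* Symmetry follows from Gaussian integration by parts. Fix a unit vector $e\in\mathbb R^q$. We show that $x\mapsto\varphi(u,b+xe)$ is a.s. convex and not affine. This gives $e^\top\chi e>0$, since a nonconstant nondecreasing function of a Gaussian variable is positively correlated with it.

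Consider neuron $1$ of layer $L-1$. Abbreviate $W=W^L$, $\Theta=\Theta^L$, $\Pi=\Pi^{L-1}$ and $\hat e=Q^{\rm out}e$. Optimality gives $W\Pi=W$, and (F3) gives $\Pi_{11}=O_P(1/m)$. Shift the first column of $F^L$ by $y=x\hat e/\sqrt m$.

**Step ①: Convexity.** The weights $W_1=W-ye_1^\top\Pi$ preserve all preactivations after the shift. Hence $\Psi$ increases by at least

$$-\tfrac m2(\|W_1\|^2-\|W\|^2)=x\,\hat e^\top\sqrt m\,We_1-\tfrac12x^2\Pi_{11}.$$

By Lemma C.2, a.s. $\varphi(u,b+xe)-\varphi(u,b)\ge x\,e\cdot\nabla_b\varphi(u,b)$ for all $x$. This implies convexity.

**Step ②: Copying a neuron.** Put $\nu_j=\Pi_{jj}+\|e_j^\top\Theta^{L-1}\Pi^{L-2}\|^2$, so that $\sum_j\nu_j=O_P(1)$. Choose $j$ and $\gamma\ge0$, depending on $G$ but not on $x$, with $\gamma^2\nu_j\le1/m$. Replace the first row of $W^{L-1}$ by

$$(\gamma e_j^\top\Theta^{L-1}-e_1^\top F^{L-1})\,\Pi^{L-2}.$$

This row has norm $O_P(m^{-1/2})$, and it makes neuron $1$ compute $\gamma$ times the feature of neuron $j$. Thus $H^{L-1}$ becomes $(I+e_1\alpha^\top)H^{L-1}$, where $\alpha=\Pi(\gamma e_j-e_1)=O_P(m^{-1/2})$. We keep $Z^L$ unchanged by using

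$$W_2=W_1-\frac{\theta\alpha^\top}{1+\alpha_1},\qquad\theta=\Theta e_1+(1-\Pi_{11})y.$$

Since $W(e_1+\alpha)=\gamma We_j$, expanding the square gives

$$\tfrac m2(\|W_2\|^2-\|W\|^2)=-x\zeta-m\,e_1^\top\Theta^\top W\alpha+\tfrac m2\|\Theta e_1\|^2\|\alpha\|^2+o_P(1),$$

where $\zeta=\sqrt m\,\gamma\,\hat e^\top We_j$. The second and third terms do not depend on $x$. They are tight, by (F3) applied to $\Theta^\top W$ and by (F1). The shift therefore increases $\Psi$ by at least $x\zeta-R-o_P(1)$, with $R$ tight and the same for all $x$.

**Step ③: Two slopes.** The choice $\gamma=0$ gives $\zeta=0$. For a second choice, take $j$ maximizing $(\hat e^\top We_j)^2/\nu_j$ among indices with $\nu_j>0$, and put $\gamma=(m\nu_j)^{-1/2}$. Since $\|We_i\|^2\le\|W\|^2\Pi_{ii}$ for all $i$,

$$\|W^\top\hat e\|^2\Big/\sum\nolimits_i\nu_i\le\zeta^2\le\|W\|^2.$$

By (2), $\|W^\top\hat e\|\to\|\Sigma e\|>0$. In the limit, there are thus a.s. a finite $R$ and some $\zeta\ne0$ with

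$$\varphi(u,b+xe)-\varphi(u,b)\ge\max(0,\zeta x)-R\quad\text{for all }x.$$

No affine function satisfies this. ∎

The next lemma is our form of the de Almeida–Thouless condition.

**Lemma C.5 (No jumps).** *Almost surely, $\psi(\cdot,b)$ has weak second derivatives in Gaussian $L^2$.*

*Proof.* The last $k-q$ coordinates of $\beta$ vanish in the limit, so $\psi$ depends only on the first $q$ coordinates of $u$. We may assume $q\ge1$. In this proof, $u$ denotes these coordinates, and derivatives of $\psi$ are taken in them.

**Step ①: The feedback operator.** Fix $\iota\ge2$. Let $\bar\psi$ be the Hermite truncation of $\psi(\cdot,b)$ to degree $\iota$. Put

$$S=\nabla^2\bar\psi(u,b),\qquad T=\Sigma^{-1}\chi\Sigma^{-1}\succ0,\qquad\tilde S=T^{1/2}ST^{1/2}.$$

The map $\tilde Y\mapsto\mathbb E[\tilde S\tilde Y\tilde S]$ is self-adjoint on symmetric matrices. Testing with $I$ shows that its top eigenvalue satisfies $\Lambda\ge\mathbb E\|\tilde S\|^2/q$. Replacing $\tilde Y$ by $|\tilde Y|$ does not decrease the quadratic form, so there is a positive semidefinite top eigenvector. The nonzero matrix $Y=T^{-1/2}\tilde YT^{-1/2}\succeq0$ then satisfies

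$$\mathbb E[STYTS]=\Lambda Y.\tag{5}$$

It suffices to prove $\Lambda\le1$, since this bounds $\mathbb E\|S\|^2$ uniformly in $\iota$.

**Step ②: Two correlated systems.** Fix a small $\delta>0$. The matrix $t\,\mathbb E[U_+(G)^\top U_+(G^t)]$ moves continuously from $0$ to $I+o(1)$ as $t$ goes from $0$ to $1$. Choose $t_m$ so that

$$\operatorname{tr}Y\big(I-t_m\mathbb E[U_+(G)^\top U_+(G^{t_m})]\big)=\delta.$$

Primes denote quantities computed from $G^{t_m}$. By Lemma C.1 and (F4), along a subsequence we have $t_m\to t$, $U_+^\top U_+'\to\Gamma_U$ and $V^\top V'\to\Gamma_V$. Both limit matrices are deterministic, symmetric, and between $0$ and $I$. In particular,

$$\operatorname{tr}Y(I-t\Gamma_U)=\delta.\tag{6}$$

Given $(\omega,\omega')$, the two cavity fields of a neuron are jointly Gaussian. In the limit, the fields $(u,u')$ of layer $L$ have cross-covariance $t\Gamma_U$ and are independent of $(\psi,\psi',b,b')$. Likewise, the fields $(b,b')$ of layer $L-1$ have cross-covariance $t\Gamma_V$ and are independent of $(\varphi,\varphi',u,u')$.

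**Step ③: Layer $L-1$.** By (1) and (2), $\nabla_b\varphi$ is the limit of $\Sigma\sqrt m\,U_+^\top e_1$. Exchangeability and Fatou's lemma give

$$\Sigma(I-\Gamma_U)\Sigma\succeq\tfrac12\mathbb E\big(\nabla_b\varphi(u,b)-\nabla_b\varphi'(u',b')\big)^{\otimes2}.$$

The $L^2$ projection of this difference onto linear functions of $(b,b')$ is $\chi(b-b')$. Hence

$$\Sigma(I-\Gamma_U)\Sigma\succeq\chi(I-t\Gamma_V)\chi\succeq\chi(I-\Gamma_V)\chi.\tag{7}$$

**Step ④: Layer $L$.** Similarly, $\nabla\psi$ is the limit of $\Sigma\sqrt m\,V^\top e_1$. Apply Fatou's lemma, condition on $(\psi,\psi',b,b')$, and project onto polynomials of degree below $\iota$ in $(u,u')$. This gives

$$\begin{aligned}\Sigma(I-\Gamma_V)\Sigma&\succeq\tfrac12\mathbb E\big(\nabla\bar\psi(u,b)-\nabla\bar\psi'(u',b')\big)^{\otimes2}\\&\succeq\tfrac12\mathbb E\big(\nabla\bar\psi(u,b)-\nabla\bar\psi(u',b)\big)^{\otimes2}.\end{aligned}\tag{8}$$

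For the second inequality, note that $u,u'$ are conditionally i.i.d. given a common Gaussian, because $0\preceq t\Gamma_U\preceq I$. Therefore

$$2\,\mathbb E[h(u)h'(u')]\le\mathbb E[h(u)h(u')]+\mathbb E[h'(u)h'(u')]$$

for all square-integrable $h,h'$. It remains to use that $(\psi,b)$ and $(\psi',b')$ have the same law.

**Step ⑤: Closing the loop.** Put $\phi=Y^{1/2}T\nabla\bar\psi(\cdot,b)$. Combining (6), (7) and (8) yields

$$\delta\ge\tfrac12\mathbb E\|\phi(u)-\phi(u')\|^2.$$

The random polynomial $\phi$ has square-integrable coefficients whose law does not depend on $\delta$. By (5), its Jacobian satisfies $\mathbb E[(D\phi)^\top D\phi]=\Lambda Y$. So $\phi$ is a.s. constant along $\ker Y$.

Let $P$ project onto the range of $Y$. The Gaussian vectors $w=P(u-u')$ and $\bar u=P(u+u')/2$ are independent. By (6), $\operatorname{Cov}w=O(\delta)$, $\operatorname{Cov}\bar u=P-O(\delta)$ and $\frac12\mathbb E[w^\top Yw]=\delta$. Taylor expansion at $\bar u$ gives

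$$\tfrac12\mathbb E\|\phi(u)-\phi(u')\|^2=\Lambda\delta+o(\delta).$$

Letting $\delta\to0$ proves $\Lambda\le1$. ∎

### C.4 A Neuron Without Jumps Learns Nothing

Define the piecewise linear map $\rho:\mathbb R^k\to\mathbb R^p$ by $\rho(v)=r\,\eta(\Xi^\top v)$. It records the correlation of a candidate feature with the residual.

**Lemma C.6.** *The map $\rho$ vanishes identically.*

*Proof.* **Step ①: The single-neuron problem.** For neuron $1$ of layer $L$, put $v=s+\beta$ and $a=\sqrt m\,\Theta^{L+1}e_1$. Its outgoing center is $b/\sqrt m$. For fixed $(v',a')$, add $U(v'-v)/\sqrt m$ to its incoming weights and replace $a$ by $a'$. By (4), $f$ changes by

$$m^{-1}\big[a'\eta(\Xi^\top v')^\top-a\,\eta(\Xi^\top v)^\top+o_P(1)\big].$$

This change cannot lower $J^\circ$. Multiply by $m$, pass to the limit for all rational $(v',a')$, and use Lemma C.3. Almost surely,

$$(v,a)\ \text{ maximizes }\ a'\cdot\rho(v')-\tfrac12\|v'-s\|^2-\tfrac12\|a'-b\|^2,\tag{9}$$

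where

$$\beta=\nabla_u\psi(u,b),\qquad s=u+M\beta,\qquad v=s+\beta.$$

The pair $(\psi,M)$ is independent of $(u,b)$. Fix a typical realization of it. Then (9) holds for a.e. $(u,b)\in\mathbb R^{k+p}$, with $a=b+\rho(v)$.

**Step ②: Lipschitz continuity.** Partition $\mathbb R^k$ according to the signs, in $\{-,0,+\}^n$, of $\Xi^\top v$. Each class is relatively open in its span $\mathcal S$, and $\rho$ agrees on it with a linear map $\rho_0:\mathcal S\to\mathbb R^p$. If $v$ lies in this class, stationarity in (9) gives

$$v\in\mathcal S,\qquad P_{\mathcal S}\beta=\rho_0^\top a,\qquad b=a-\rho_0v.$$

The triples $(v,a,\beta)$ satisfying the first two conditions form a vector space of dimension $k+p$. On this space, $(u,b)=(v-\beta-M\beta,\ a-\rho_0v)$ is a linear function. It is either invertible or has an image of measure zero.

Hence $\beta(u,b)$ a.e. equals one of finitely many linear functions of $(u,b)$. By Lemma C.5, $\beta(\cdot,b)$ is a Sobolev function for a.e. $b$. Where a Sobolev function agrees with an affine function, their derivatives agree a.e. Thus $\beta(\cdot,b)$ has bounded derivative and admits a Lipschitz representative.

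**Step ③: Convexity.** Fix such a $b$, and put

$$E_b(v)=\tfrac12\|v\|^2-b\cdot\rho(v)-\tfrac12\|\rho(v)\|^2.$$

After maximizing over $a'$, (9) says that $s(u)$ is a global subgradient of $E_b$ at $v(u)$. By continuity, this holds for every $u$.

We use the parametrization $z(u)=s(u)+v(u)$ of Minty (1962). Global subgradients are monotone, so increments of $s$ and $v$ are bounded in norm by those of $z$. Since $u=s-M(v-s)$, it follows that

$$\|u_1-u_2\|\le C\|z(u_1)-z(u_2)\|.$$

Thus $z:\mathbb R^k\to\mathbb R^k$ is continuous and injective, with closed image. By invariance of domain, it is onto.

The convex envelope of $E_b$ is finite, so it has a subgradient $s_0$ at any given $v_0$. Choose $u$ with $z(u)=s_0+v_0$. The vector $s(u)$ is also a subgradient of the envelope at $v(u)$, so monotonicity forces $v(u)=v_0$. Therefore $E_b$ has a global subgradient everywhere and is convex.

**Step ④: Vanishing.** Convexity holds for a.e. $b$, and hence for all $b$. Letting $b$ tend to infinity along each positive and negative coordinate direction shows that every component of $\rho$ is both convex and concave. So $\rho$ is linear.

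The matrix $\Xi^\top\Xi$ is a limit of Gram matrices of ReLU features and has nonnegative entries. The vector $-\Xi\mathbf 1$ thus has negative inner product with every nonzero column of $\Xi$. Hence $\rho$ vanishes near this vector, and by linearity it vanishes everywhere. ∎

### C.5 Proof of Prop. 4.4

Stationarity in the output weights gives

$$W^{L+1}=r(H^L)^\top+o_P(1)=r\,\eta(\Theta^LU\Xi)^\top+o_P(1).$$

The columns of the leading term are values of $\rho$, so $W^{L+1}=o_P(1)$ by Lemma C.6. By exchangeability,

$$\mathbb Ef=\mathbb E\big[b\,\sqrt m\,e_1^\top H^L\big]+o(1).$$

The integrand is bounded in $L^{3/2}$. Since $\rho=0$, (9) gives $\beta=0$ and $v=u$ in the limit. As $u$ and $b$ are independent,

$$\mathbb Ef\to\mathbb E[b\,\eta(\Xi^\top u)^\top]=0.$$

Jensen's inequality now gives $\liminf\mathbb E\min J^\circ\ge\mathcal L(0)$.

On the other hand, let $B=\nabla\mathcal L(0)\ne0$. Set $W^1=\dots=W^L=0$ and $W^{L+1}=-xB(H^L)^\top$. By (F5), the expected objective tends to

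$$\mathcal L(-xBK^L)+\tfrac{x^2}2\operatorname{tr}(BK^LB^\top)=\mathcal L(0)-x\operatorname{tr}(BK^LB^\top)+O(x^2).$$

Since $K^L\succ0$, this is less than $\mathcal L(0)$ for small $x>0$, a contradiction. ∎
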